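\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}[example]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sign}{sign}

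\title{Constant slopes in linear random coefficient models:\\
Identification and selection without variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many moments are needed to tell which slopes of a linear random coefficient model are random, when the regressors have bounded support. For finite supports we give necessary and sufficient conditions at every moment order $\alpha$. No design suffices for $\alpha<1$. For $1\le\alpha<2$, three support points which differ only in the relevant coordinate are necessary and sufficient, and a weaker rank condition takes over at $\alpha=2$. If the support has interior points, the ordinary linear model is identified among all random coefficient models if and only if its error law has no Cauchy component. This follows from a characterization of location-scale mixtures of Cauchy laws. Finally, for $n$ observations, $p$ coefficients and a known design, we show that the minimax threshold for selecting the random slopes, in terms of their truncated variances, is $(\log p/n)^{r}$ with $r=\min\{(\alpha-1)/(\alpha+1),\,\alpha/(\alpha+4),\,1/2\}$, $\alpha>1$.
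\end{abstract}

\section{Introduction}

A basic question about a treatment, a price or a dose is whether it acts on all individuals in the same way. In a cross-section each individual is seen only once, so the answer must be read off from the way the distribution of the response changes with the regressors. The usual framework is the model
\begin{equation}\label{eq:model}
Y=B_0+\bW^\top\bB ,
\end{equation}
in which the coefficient vector $\bA=(B_0,B_1,\dots,B_{p-1})^\top=(B_0,\bB^\top)^\top$ is independent of the regressors $\bW=(W_1,\dots,W_{p-1})^\top$. The coefficients may depend on each other in any way. We want to know which of the slopes $B_j$ are almost surely constant.

Work on \eqref{eq:model} began with the estimation of means and variances \citep{HH68}. \citet{BH92} and \citet{HKM10} estimate the distribution of the coefficients, and \citet{BH18} construct tests for the degeneracy of a coefficient. With bounded regressors the distribution of $\bA$ is identified under moment determinacy, but not in general \citep{M18}. \citet{GG21} leave the intercept unrestricted and impose such conditions on the slopes only.

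Closest to the present paper is \citet{HH21}. They show that three values per regressor, arranged in a Cartesian product, identify the covariance matrix of $\bA$, and hence the set of constant slopes. They also give a more general rank condition, which \citet{BP26} extend to panels and to all moment orders. For selecting the non-zero variances and covariances, \citet{HH21} analyze the adaptive LASSO under finite fourth moments and $p^4/n\to0$.

However, the statement that $B_j$ is constant does not involve any moments, and responses such as wealth or insurance losses may well lack a variance. It is therefore natural to ask whether these moment assumptions belong to the method or to the problem. To our knowledge this has not been studied. We find that each of the orders one, two and four is a threshold of the problem. Below order one, no bounded design can establish in general that a slope is constant. Between one and two, a Cartesian product still does so, but a design which merely satisfies the rank condition need not. Four is the smallest order at which selection is possible at the parametric rate.

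The obstruction at order one is the Cauchy law. It is classical that convex combinations of standard Cauchy variables, even of certain dependent ones, can again be standard Cauchy \citep{PW67,PM16}. We prove a converse: if all convex combinations of two almost surely distinct random variables have the same law, then this law is a mixture of Cauchy laws. A related failure of uniqueness, for the constant value of a sum with given marginals, is studied by \citet{PRWW19}.

Section~\ref{sec:ident} contains the identification results, first for finite supports and then for supports with interior points. In Section~\ref{sec:select} we introduce a selection rule which needs neither sparsity nor $p<n$, and prove a matching lower bound. All proofs are in Section~\ref{sec:proofs}.

Throughout, $p\ge2$, $\cW$ is the support of $\bW$, and $\bW_{-j}$ is $\bW$ without its $j$th entry. The unit vectors in $\R^p$ are $e_0,\dots,e_{p-1}$. We write $Z\sim\mu$ if $Z$ has law $\mu$, and $Z\sim Z'$ for equality in law. Further, $y_+=\max(y,0)$ and $y\wedge z=\min(y,z)$.

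\section{Identification of constant slopes}\label{sec:ident}

Put $Y(\bw)=B_0+\bw^\top\bB$. Two coefficient vectors $\bA$ and $\bA'$ are called \emph{equivalent} if they generate the same law of $(Y,\bW)$. Since the law of $Y(\bw)$ is weakly continuous in $\bw$, this means that $Y(\bw)\sim Y'(\bw)$ for every $\bw\in\cW$.

We start with a single regressor. After subtracting a constant slope, the question is whether $U+wV$ can have the same law for all $w\in\cW$ without $V$ being zero. If $\cW$ is unbounded it cannot, as one sees on dividing by $w$. If $\cW$ is bounded it can.

\begin{example}\label{ex:cauchy}
Let $\xi,\xi'$ be independent standard Cauchy variables, and set $U=(\xi+\xi')/2$ and $V=(\xi-\xi')/2$. Then
\[
U+wV=\frac{1+w}{2}\,\xi+\frac{1-w}{2}\,\xi'
\]
is standard Cauchy for all $w\in[-1,1]$. Thus a regressor with values in $[-1,1]$ affects every individual, and is nevertheless independent of the response.
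\end{example}

For this to happen, both tails must be at least as heavy as those of the Cauchy law.

\begin{proposition}\label{prop:three}
Suppose that $U+wV\sim\mu$ for three distinct values of $w$, and that
\begin{equation}\label{eq:tail}
\liminf_{t\to\infty}\,t\,\mu\big((t,\infty)\big)=0
\qquad\text{or}\qquad
\liminf_{t\to\infty}\,t\,\mu\big((-\infty,-t)\big)=0 .
\end{equation}
Then $V=0$ almost surely.
\end{proposition}

Condition \eqref{eq:tail} holds if $\mu$ has a finite mean, and also if $\mu$ is concentrated on a half-line. A similar tail condition, and the capped piecewise linear test functions which we use in the proof, appear in \citet{PRWW19}.

\subsection{Identification with finite support}

We say that \emph{constancy of $B_j$ is identified under $\alpha$ moments} if, for any two equivalent vectors $\bA$ and $\bA'$ with finite absolute moments of order $\alpha$, $B_j'$ is constant whenever $B_j$ is. Let $\cX=\{(1,\bw^\top)^\top:\bw\in\cW\}$, and consider the following conditions.
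\begin{itemize}[leftmargin=12mm]
\item[(Q$_j$)] The matrix $e_je_j^\top$ is a linear combination of the matrices $\bx\bx^\top$, $\bx\in\cX$.
\item[(L$_j$)] The set $\cW$ contains three distinct points which differ only in the $j$th coordinate.
\end{itemize}
Taking a second divided difference shows that (L$_j$) implies (Q$_j$). The rank condition of \citet{HH21} says that the matrices $\bx\bx^\top$ span all symmetric matrices, so it implies (Q$_j$) for every $j$. Their Cartesian product condition implies (L$_j$) for every $j$.

\begin{theorem}\label{th:finite}
Let $\cW$ be finite and $j\in\{1,\dots,p-1\}$. Constancy of $B_j$ is identified under $\alpha$ moments
\begin{enumerate}[label=\arabic*.]
\item for $\alpha\ge2$, if and only if {\rm(Q$_j$)} holds,
\item for $1\le\alpha<2$, if and only if {\rm(L$_j$)} holds,
\item for $0<\alpha<1$, never.
\end{enumerate}
Whenever constancy is identified, so is the value of the constant.
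\end{theorem}

The first part is a variant of the perturbation argument of \citet{HH21}, and is included for completeness. The main point is the second part. If $p\ge3$, a generic set of at least $p(p+1)/2$ points satisfies the rank condition but none of the conditions (L$_j$). Such a design fails as soon as variances may be infinite, however many points it has.

\begin{example}
Let $\cW\subset\R^2$ be the hexagonal design, consisting of the origin and the points $(\cos(k\pi/3),\sin(k\pi/3))^\top$, $k=0,\dots,5$. The only conic through the six vertices is the unit circle, which misses the origin, so the rank condition holds. The horizontal axis contains three support points, but no vertical line does. Hence constancy of $B_1$ is identified under first moments, while constancy of $B_2$ requires second moments.
\end{example}

\subsection{Identification for a given error distribution}

Theorem~\ref{th:finite} concerns whole classes of distributions. If the regressors vary over an open set, we can say exactly which individual error laws permit a random slope to go unnoticed. The key is the following characterization.

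\begin{theorem}\label{th:cauchy}
Let $I$ be a compact interval of positive length and $\mu$ a probability measure on $\R$. The following statements are equivalent.
\begin{enumerate}[label={\rm(\roman*)}]
\item There are random variables $U,V$ with $V\ne0$ almost surely and $U+wV\sim\mu$ for all $w\in I$.
\item $\mu$ has a lower semicontinuous density $f:\R\to(0,\infty]$ with $\inf_x(1+x^2)f(x)>0$.
\item $\mu$ is a location-scale mixture of Cauchy laws. That is, $\Theta_1+\Theta_2\,\xi\sim\mu$, where $\Theta_2>0$ and $\xi$ is standard Cauchy and independent of $(\Theta_1,\Theta_2)$.
\end{enumerate}
\end{theorem}

The new implication is the one from (i) to (ii). The step from (ii) to (iii) amounts to writing a positive function as a superposition of Poisson kernels, which is known in much finer forms \citep{BW89,HL90}. We include a short proof.

Say that $\mu$ \emph{has a Cauchy component} if it dominates a positive multiple of the standard Cauchy law. Location and scale play no role here, since the ratio of two Cauchy densities is bounded. Let $f_\mu$ be the pointwise supremum of all continuous functions $g\ge0$ with $g(x)\,dx\le\mu$, and define
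\[
m(\mu)=\begin{cases}\int f_\mu(x)\,dx,&\text{if $\mu$ has a Cauchy component},\\ 0,&\text{otherwise}.\end{cases}
\]

\begin{theorem}\label{th:linear}
Let $\cW$ be bounded with non-empty interior. Suppose that $\bB=\bb$ is constant and $B_0\sim\mu$. Then
\[
\big\{\Prob(\bB'\ne\bb)\ :\ \bA'\text{ is equivalent to }\bA\big\}=[0,m(\mu)] .
\]
In particular, the law of $\bA$ is identified among all laws on $\R^p$ if and only if $\mu$ has no Cauchy component.
\end{theorem}

No restriction is placed on the competing vector $\bA'$. If $\mu$ has a continuous density, then $m(\mu)$ is zero or one. The data then either prove that all individuals share the slope $\bb$, or allow that none of them has it. For Student errors with $\nu$ degrees of freedom, the first case occurs for $\nu>1$ and the second for $\nu\le1$.

\begin{example}
By Theorem~\ref{th:linear}, a discrete error law yields identification whatever its tails. This fails for finite supports. With independent symmetric signs, let $(U,V)=(0,\pm1)$ with probability $1/3$, and $(U,V)=(\pm2^k,\pm2^k)$ with probability $2^{-k}/3$, $k\ge0$. For each $w\in\{-1,0,1\}$ the variable $U+wV$ is symmetric, vanishes with probability $1/3$, and has modulus $2^k$ with probability $2^{-k}/3$. For finite supports we do not have an exact description of the identifying error laws.
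\end{example}

\section{Optimal selection of the random slopes}\label{sec:select}

Let $(Y_i,\bW_i)$, $i=1,\dots,n$, be independent copies of $(Y,\bW)$. Since variances need not exist, we measure the randomness of a slope by its truncated variance
\[
\rho_j=\inf_{b\in\R}\E\big[(B_j-b)^2\wedge1\big] .
\]
It vanishes exactly if $B_j$ is constant, and equals $\var(B_j)$ if $B_j$ ranges over an interval of length one. The target is the set $S=\{j\ge1:\rho_j>0\}$.

Let $h_j(\bW)$ be the residual of the least squares projection of $W_j^2$ on $1$ and $W_j$, taken in the conditional distribution given $\bW_{-j}$.

\begin{assumption}\label{ass}
For some $\gamma>0$ and $\alpha>1$,
\begin{enumerate}[label=(A\arabic*),leftmargin=12mm]
\item $\cW\subseteq[-1,1]^{p-1}$,
\item $\E[h_j(\bW)^2]\ge\gamma$ for $j=1,\dots,p-1$,
\item $\E|Y|^\alpha\le1$.
\end{enumerate}
\end{assumption}

For finite $\cW$ we have $\E[h_j(\bW)^2]>0$ if and only if (L$_j$) holds, so (A2) is the quantitative form of the identifying condition. Independent regressors which are uniform on $\{-1,0,1\}$ give $h_j(\bW)=W_j^2-2/3$ and $\gamma=2/9$. The uniform law on $[-1,1]$ gives $h_j(\bW)=W_j^2-1/3$ and $\gamma=4/45$. The bound in (A3) fixes the unit in which $Y$ is measured. We treat the functions $h_j$ as known, as in a randomized experiment or in the model-X approach of \citet{CFJL18}; see also Remark~\ref{rem:design}.

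The rate of selection is governed by the exponent
\begin{equation}\label{eq:r}
r(\alpha)=\min\Big\{\frac{\alpha-1}{\alpha+1},\frac{\alpha}{\alpha+4},\frac12\Big\}
=\begin{cases}(\alpha-1)/(\alpha+1),&1<\alpha\le2,\\ \alpha/(\alpha+4),&2\le\alpha\le4,\\ 1/2,&\alpha\ge4.\end{cases}
\end{equation}

Our rule replaces squared residuals by a bounded function of the residuals, as do the robust tests for heteroscedasticity of \citet{B78}. The function is quadratic near zero, then linear, and finally constant. The long linear part keeps it convex over a wide range, so that moderately large responses cannot cancel the signal.

Fix $\delta\in(0,1)$ and a finite set $\cA\subset(1,4]$ of candidate moment orders, and put $q=\log(2p|\cA|/\delta)$. Let $H_R(y)=y^2$ for $|y|\le R$ and $H_R(y)=2R|y|-R^2$ for $|y|>R$ be the Huber function. For $a\in\cA$ define
\[
T_a=(n/q)^{1/a},\qquad R_a=T_a^{\,r(a)},\qquad \phi_a(y)=H_{R_a}\big(|y|\wedge T_a\big),
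\]
and consider the statistic
\[
M_{j,a}(b)=\sum_{i=1}^nh_j(\bW_i)\,\phi_a(Y_i-bW_{i,j})
-\Big(32\,q\sum_{i=1}^n\phi_a(Y_i-bW_{i,j})^2\Big)^{1/2}.
\]
A positive value is evidence against $B_j=b$. With $\bar b=80/\gamma^2$ we select
\[
\widehat S=\Big\{j\ :\ \max_{a\in\cA}\ \min_{|b|\le\bar b}M_{j,a}(b)>0\Big\}.
\]

\begin{theorem}[Upper bound]\label{th:upper}
Let Assumption~\ref{ass} hold with $\alpha\in\cA$, and let $n\ge q$. There is a constant $C$, depending only on $\gamma$, such that with probability at least $1-\delta$,
\[
\big\{j:\rho_j\ge C\,(q/n)^{r(\alpha)}\big\}\ \subseteq\ \widehat S\ \subseteq\ S .
\]
\end{theorem}

For any $\alpha>1$ we may take $\cA=\{\alpha\wedge4\}$. If $\delta$ is fixed or a negative power of $p$, the set $S$ is then recovered as soon as its truncated variances exceed a multiple of $(\log p/n)^{r(\alpha)}$. This order cannot be improved, for any bounded design.

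\begin{theorem}[Lower bound]\label{th:lower}
For each $\alpha>1$ there is a constant $c>0$ with the following property. Let $n\ge\log p$, let $\bW$ have any law on $[-1,1]^{p-1}$, and let $\widetilde S$ be any selection rule, which may depend on this law. Then there is a law of $\bA$ with $\E|Y|^\alpha\le1$, $|S|\le1$ and
\[
\rho_j\ge c\,(\log p/n)^{r(\alpha)}\quad\text{for }j\in S,
\]
under which $\Prob(\widetilde S=S)\le p^{-1/4}$.
\end{theorem}

\begin{remark}[Comparison with estimating variances]
The parametric rate is attainable exactly for $\alpha\ge4$, the moment order assumed by \citet{HH21}. For $2<\alpha<4$, a second moment can be estimated only at the rate $n^{-(1-2/\alpha)}$, and for $\alpha=2$ at no uniform rate \citep{DLLO16}. In contrast, $r(\alpha)>1-2/\alpha$ for all $\alpha<4$, and $r(2)=1/3$. Unlike their procedure, our rule does not select covariances.
\end{remark}

\begin{remark}[Unknown moment order]
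Let $\cA$ be an equidistant grid in $(1,4]$ which contains $4$ and has mesh $1/\log n$. The function $r$ is Lipschitz, so replacing $\alpha$ by the nearest grid point below it changes $(q/n)^{r(\alpha)}$ by a bounded factor. Hence a single rule attains the rate for every $\alpha>1$ and large $n$, with $\log p$ replaced by $\log p+\log\log n$.
\end{remark}

\begin{remark}[Unknown design]\label{rem:design}
Suppose that three points as in (L$_j$) are only known to have probability at least $\pi_0$ each. Draw $\lfloor n\pi_0/2\rfloor$ independent labels uniformly from these points, and match each label with the next unused observation at that point. Outside an event of probability at most $3e^{-n\pi_0/8}$, this gives a sample from the model with the single regressor $W_j$, a known design and $\E|Y|^\alpha\le1/\pi_0$. After rescaling, Theorem~\ref{th:upper} yields the rate $n^{-r(\alpha)}$ for a fixed finite support. We do not treat unknown designs with growing $p$.
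\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:ident}}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Passing to $(-U,-V)$ if necessary, we may assume the first condition in \eqref{eq:tail}. Let $w_1<w_2<w_3$ be the three values and $Z_i=U+w_iV$, so that $Z_2=\lambda Z_1+(1-\lambda)Z_3$ for some $\lambda\in(0,1)$. For a function $\psi$ write
\[
\Delta\psi=\lambda\,\psi(Z_1)+(1-\lambda)\,\psi(Z_3)-\psi(Z_2).
\]
Fix $a\in\R$ and let $\psi_a(y)=(y-a)_+$. Then $\Delta\psi_a\ge0$, with strict inequality if $a$ lies strictly between $Z_1$ and $Z_3$.

For $t>a$ the function $\psi=\psi_a\wedge(t-a)$ is bounded, so $\E[\Delta\psi]=0$. We have $\Delta\psi=\Delta\psi_a$ if $\max(Z_1,Z_3)\le t$, and $\Delta\psi\ge-(t-a)$ in any case. Therefore
\[
\E\big[\Delta\psi_a\,\one\{\max(Z_1,Z_3)\le t\}\big]\le2\,(t-a)\,\mu\big((t,\infty)\big).
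\]
Letting $t\to\infty$ along a suitable sequence gives $\Delta\psi_a=0$ almost surely. Thus almost surely no rational number lies strictly between $Z_1$ and $Z_3$, that is, $V=0$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:finite}}

The necessity of (L$_j$) will follow from the next lemma. Let $\mathcal H=\{\bu\in\R^p:u_j=0\}$.

\begin{lemma}\label{lem:cone}
Let $\cW$ be finite, suppose that {\rm(L$_j$)} fails, and let $1<\beta<2$. Then there are finitely many vectors $\bu_k\in\R^p$ and $\bv_l\in\mathcal H$ such that
\begin{equation}\label{eq:cone}
|x_j|^\beta+\sum_k|\bx^\top\bu_k|^\beta=\sum_l|\bx^\top\bv_l|^\beta\qquad\text{for all }\bx\in\cX .
\end{equation}
\end{lemma}

\begin{proof}
Define $\Phi(\bu)=(|\bx^\top\bu|^\beta)_{\bx\in\cX}\in\R^{\cX}$. The finite sums $\sum_k\Phi(\bu_k)-\sum_l\Phi(\bv_l)$ with $\bu_k\in\R^p$ and $\bv_l\in\mathcal H$ form a convex cone. We show that it is all of $\R^\cX$. It then contains $-\Phi(e_j)$, which is \eqref{eq:cone}.

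Otherwise the cone lies in a closed half-space. Hence there is a vector $\lambda\ne0$ such that
\[
F(\bu)=\sum_{\bx\in\cX}\lambda_\bx\,|\bx^\top\bu|^\beta
\]
is non-negative on $\R^p$ and vanishes on $\mathcal H$. As $\beta>1$, the function $F$ is differentiable, and so $\partial F/\partial u_j$ vanishes on $\mathcal H$ as well.

Let $\bz_1,\dots,\bz_m$ be the distinct orthogonal projections of the points of $\cX$ onto $\mathcal H$, and let $\cX_i$ be the set of points with projection $\bz_i$. Put $s_i=\sum_{\bx\in\cX_i}\lambda_\bx$ and $t_i=\sum_{\bx\in\cX_i}\lambda_\bx x_j$. For $\bu\in\mathcal H$ we have shown that
\[
\sum_{i=1}^ms_i\,|\bz_i^\top\bu|^\beta=0,\qquad
\sum_{i=1}^mt_i\,\sign(\bz_i^\top\bu)\,|\bz_i^\top\bu|^{\beta-1}=0 .
\]
Choose $\bu^*\in\mathcal H$ such that the numbers $c_i=\bz_i^\top\bu^*$ are distinct, and insert $\bu=\bu^*+ye_0$, for which $\bz_i^\top\bu=c_i+y$. In each sum, the $i$th function of $y$ is not twice differentiable at $y=-c_i$, while the others are smooth there. Hence $s_i=t_i=0$ for all $i$. Since (L$_j$) fails, each $\cX_i$ has at most two points, and these have different $j$th coordinates. It follows that $\lambda=0$, a contradiction.
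\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
1. If $e_je_j^\top=\sum_\bx\lambda_\bx\bx\bx^\top$, then $\var(B_j)=\sum_\bx\lambda_\bx\var(\bx^\top\bA)$ and $\E B_j=\sum_\bx\lambda_\bx x_j\,\E[\bx^\top\bA]$ are identified. If (Q$_j$) fails, there is a symmetric matrix $Z$ with $Z_{jj}=1$ and $\bx^\top Z\bx=0$ for all $\bx\in\cX$. Let $\Sigma=t\,(\mathrm I_p-e_je_j^\top)$. For large $t$ the matrix $\Sigma+Z$ is positive definite, by the Schur complement criterion. Centered normal vectors with covariance matrices $\Sigma$ and $\Sigma+Z$ are equivalent, and only the first has a constant $j$th slope.

2. Assume (L$_j$), let $B_j=b$, and let $\bA'$ be equivalent to $\bA$. With $w_k$, $k\ne j$, the common coordinates of the three points, set $U=B_0'+\sum_{k\ne j}w_kB_k'$ and $V=B_j'-b$. For the three values of $w_j$ we have $U+w_jV\sim B_0+\sum_{k\ne j}w_kB_k$. This law has a finite mean, so $B_j'=b$ by Proposition~\ref{prop:three}.

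If (L$_j$) fails, apply Lemma~\ref{lem:cone} with $\beta\in(\alpha,2)$, indexing the vectors by $k,l\ge1$. Let $\zeta_0,\zeta_1,\dots$ be independent with characteristic function $\exp(-|t|^\beta)$, and define
\[
\bA=\sum_l\zeta_l\,\bv_l,\qquad \bA'=\zeta_0\,e_j+\sum_k\zeta_k\,\bu_k .
\]
Both vectors have finite moments of order $\alpha$. By \eqref{eq:cone}, $\bx^\top\bA$ and $\bx^\top\bA'$ have the same characteristic function for each $\bx\in\cX$. But $B_j=0$, while $B_j'$ is a non-degenerate stable variable.

3. Take $(U,V)$ from Example~\ref{ex:cauchy} and $s>\max_{\bw\in\cW}|w_j|$. The vectors $Ue_0$ and $Ue_0+(V/s)e_j$ are equivalent, and have finite moments of all orders below one.
\end{proof}

\subsubsection*{Proofs of Theorems~\ref{th:cauchy} and~\ref{th:linear}}

\begin{proof}[Proof of Theorem~\ref{th:cauchy}]
By an affine change of $w$ we may assume that $I=[-1,1]$.

(iii) $\Rightarrow$ (i). Take $(U,V)$ from Example~\ref{ex:cauchy}, independent of $(\Theta_1,\Theta_2)$, and use the pair $(\Theta_1+\Theta_2U,\ \Theta_2V)$.

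(i) $\Rightarrow$ (ii). We shall use (i) only for $|w|<1$. Let $W$ be uniform on $(-1,1)$ and independent of $(U,V)$. Given $(U,V)$, the variable $U+WV$ is uniform on the open interval $J=(U-|V|,U+|V|)$. Hence $\mu$ has the density
\begin{equation}\label{eq:density}
f(x)=\E\Big[\frac{\one\{x\in J\}}{2|V|}\Big],
\end{equation}
which is lower semicontinuous by Fatou's lemma.

Choose $a\in\R$ with $\Prob(a\in J)>0$, and let $h(w)=w^2-1/3$. Direct integration gives $\E[h(W)(W-s)_+]=(1-s^2)_+^2/24$ for all $s\in\R$. Therefore
\[
D:=\E\big[h(W)\,(U+WV-a)_+\,\big|\,U,V\big]=\frac{|V|}{24}\Big(1-\frac{(a-U)^2}{V^2}\Big)_+^2 .
\]
Thus $D\ge0$ and $\E D\in(0,\infty]$. For $x>a$ consider the bounded function $\psi(y)=(y-a)_+\one\{y<x\}$, and set
\[
D_x=\E\big[h(W)\,\psi(U+WV)\,\big|\,U,V\big].
\]
By (i), $\E D_x=\E[h(W)]\int\psi\,d\mu=0$. If $J$ lies to the left of $x$, then $D_x=D$. If $J$ lies to the right of $x$, then $D_x=0$. If $x\in J$, then $|h|\le1$ gives
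\[
|D_x|\le\frac1{2|V|}\int\psi(y)\,dy=\frac{1}{2|V|}\cdot\frac{(x-a)^2}{2}.
\]
Combining the three cases with \eqref{eq:density} we obtain
\[
\E\big[D\,\one\{U+|V|\le x\}\big]\le\frac{(x-a)^2}{2}\,f(x).
\]
The left side increases to $\E D$ as $x\to\infty$. The same argument applies to $(-U,-V)$, so
\begin{equation}\label{eq:tails}
\liminf_{|x|\to\infty}x^2f(x)>0 .
\end{equation}

Next, suppose that $f(x_0)=0$ for some $x_0$. Then $x_0\notin J$ almost surely. By symmetry we may assume that the event $E=\{J\subset(-\infty,x_0)\}$ has positive probability. For each $|w|<1$ it coincides almost surely with $\{U+wV<x_0\}$. Conditionally on $E$, the law of $U+wV$ therefore still does not depend on $w\in(-1,1)$. But the corresponding function \eqref{eq:density} vanishes on $[x_0,\infty)$, which contradicts \eqref{eq:tails} for the conditioned pair. So $f$ is positive everywhere. Being lower semicontinuous, it is bounded away from zero on compact sets, and (ii) follows from \eqref{eq:tails}.

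(ii) $\Rightarrow$ (iii). The map $x\mapsto(x-\mathrm i)/(x+\mathrm i)$ carries the standard Cauchy law to the uniform law on the unit circle. It carries the Cauchy location-scale family onto the family of Poisson kernels of the disc. The image of $\mu$ has density $F=\pi(1+x^2)f(x)$ with respect to the uniform law. Assign to $F$ the value $\inf F>0$ at the missing point $1$. Then $F$ is lower semicontinuous on the circle, and hence the increasing limit of strictly positive continuous functions $F_k$, $k\ge0$. Taking successive differences of $(1-2^{-k})F_k$ writes $F$ as a series of strictly positive continuous functions.

Let $G$ be such a function. Its Poisson integrals $P_s*G$ are superpositions of Poisson kernels with non-negative weights, and converge to $G$ uniformly as $s\uparrow1$. For $s$ close to one we thus have $G/4\le G-\frac12P_s*G\le3G/4$. Repeating this step with the remainder shows that $G$ is itself such a superposition, and hence so is $F$. The weights have total mass one because $\mu$ does.
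\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
By Lindel\"of's theorem, $f_\mu$ is the supremum of countably many of the functions in its definition. Each of them is almost everywhere below the density of the absolutely continuous part of $\mu$, so $f_\mu(x)\,dx\le\mu$. Moreover, any lower semicontinuous $f\ge0$ with $f(x)\,dx\le\mu$ is an increasing limit of non-negative continuous functions, so $f\le f_\mu$.

Let $\bA'$ be equivalent to $\bA$, and suppose that $\theta=\Prob(\bB'\ne\bb)>0$. Let $\bw_0$ be an interior point of $\cW$. By Fubini's theorem, almost every $\bd\in\R^{p-1}$ satisfies $\Prob(\bB'\ne\bb,\ \bd^\top(\bB'-\bb)=0)=0$. Choose such a vector with $\bw_0+w\bd\in\cW$ for $|w|\le1$, and set
\[
U=B_0'+\bw_0^\top(\bB'-\bb),\qquad V=\bd^\top(\bB'-\bb).
\]
Then $\Prob(V\ne0)=\theta$, and $U+wV\sim\mu$ for $|w|\le1$. The measure
\[
\Prob(U+wV\in\cdot\,,\ V\ne0)=\mu-\Prob(U\in\cdot\,,\ V=0)
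\]
does not depend on $w$ and is dominated by $\mu$. By Theorem~\ref{th:cauchy}, applied conditionally on $V\ne0$, it has a density $\theta f$ with $f$ as in (ii). Hence $\mu$ has a Cauchy component and $\theta f\le f_\mu$, which gives $\theta\le m(\mu)$.

Conversely, the value zero is attained by $\bA$. Let $0<\theta\le m(\mu)$. Then $\mu$ has a Cauchy component, so $f=f_\mu/m(\mu)$ satisfies (ii). Write $\mu=\theta f(x)\,dx+(1-\theta)\mu'$ with a probability measure $\mu'$. Let $(U,V)$ be as in (i), for the density $f$ and an interval containing the support of $W_1$. Define $(B_0',B_1')=(U,b_1+V)$ with probability $\theta$, and otherwise let $B_0'\sim\mu'$ and $B_1'=b_1$. Keep $B_k'=b_k$ for $k\ge2$. Then $\bA'$ is equivalent to $\bA$ and $\Prob(\bB'\ne\bb)=\theta$.

Finally, $m(\mu)>0$ exactly if $\mu$ has a Cauchy component, and an equivalent vector with $\bB'=\bb$ has $B_0'\sim\mu$. This proves the last assertion.
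\end{proof}

\subsection{Proofs for Section~\ref{sec:select}}

\subsubsection*{Proof of Theorem~\ref{th:upper}}

We first collect some properties of the weights $h_j$. The convexity inequality below is the classical sign change argument, see \citet{KN63}.

\begin{lemma}\label{lem:h}
Let $Z$ take values in $[-1,1]$, let $h(Z)$ be the residual of the projection of $Z^2$ on $1$ and $Z$, and put $\gamma_Z=\E[h(Z)^2]$. Then $|h(Z)|\le4$ and $\gamma_Z\le1$. For convex $\psi:\R\to\R$ and $u,v\in\R$,
\[
\E[h(Z)\psi(Z)]\ge0,\qquad \E\big[h(Z)(u+vZ)^2\big]=\gamma_Zv^2,\qquad
\E|u+vZ|\ge\frac{\gamma_Z}{20}\big(|u|+|v|\big).
\]
\end{lemma}

\begin{proof}
Clearly $\gamma_Z\le\E Z^4\le1$. If $Z$ has at most two support points, then $h(Z)=0$ and there is nothing to prove. Otherwise $h$ is the second monic orthogonal polynomial of $Z$, so $h(z)=(z-z_1)(z-z_2)$ with $-1<z_1<z_2<1$, and $|h(Z)|\le4$. Let $\ell$ be the affine function which agrees with $\psi$ at $z_1$ and $z_2$. Then $h\cdot(\psi-\ell)\ge0$ and $\E[h(Z)\ell(Z)]=0$, which gives the first relation. The second follows from orthogonality.

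For the third, let $m=\E Z$. Then $\gamma_Z\le\E(Z-m)^4\le4\var(Z)$ and $|u|+|v|\le|u+vm|+2|v|$. Hence
\[
\E(u+vZ)^2\ge\frac{\gamma_Z}{4}\big((u+vm)^2+v^2\big)\ge\frac{\gamma_Z}{20}\big(|u|+|v|\big)^2 ,
\]
and it remains to use $|u+vZ|\le|u|+|v|$.
\end{proof}

We shall also use Bernstein's inequality in the following form, obtained by integrating its tail bound \citep[Chapter~2]{BLM13}. If $X_1,\dots,X_n$ are independent copies of $X$, with $|X|\le K$ and $\E X^2\le s^2$, then for $q\ge1$ and a universal constant $C_0$,
\begin{equation}\label{eq:bernstein}
\Big\|\frac1n\sum_{i=1}^nX_i-\E X\Big\|_{L^q}\le C_0\Big(s\sqrt{q/n}+Kq/n\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Constants $C$ depend only on $\gamma$ and may change from line to line. Fix $j$. It suffices to show that the assertion concerning $j$ fails with probability at most $2|\cA|e^{-q}=\delta/p$.

Write $Y=U+W_jB_j$, where $U$ is a function of $(\bA,\bW_{-j})$. The conditional law of $W_j$ given $(\bA,\bW_{-j})$ is its conditional law given $\bW_{-j}$, and we apply Lemma~\ref{lem:h} to this law. Let $G$ be the event that $\E[h_j(\bW)^2\mid\bW_{-j}]\ge\gamma/2$. It is independent of $\bA$, and $\Prob(G)\ge\gamma/2$ by (A2), since the conditional expectation is at most one. The lemma gives
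\begin{equation}\label{eq:size}
\big(|U|+|B_j|\big)\one_G\le\frac{40}{\gamma}\,\E\big[|Y|\,\big|\,\bA,\bW_{-j}\big].
\end{equation}

\emph{Constant slopes.} Suppose that $B_j=b_j$. Taking expectations in \eqref{eq:size} shows that $|b_j|\le80/\gamma^2=\bar b$. Conditionally on $(\bA_i,\bW_{i,-j})$, $i=1,\dots,n$, the numbers $\phi_a(Y_i-b_jW_{i,j})$ are fixed. The variables $h_j(\bW_i)$ are then independent, centered and bounded by $4$. Hoeffding's inequality yields $\Prob(M_{j,a}(b_j)>0)\le e^{-q}$, and hence $\Prob(j\in\widehat S)\le|\cA|e^{-q}$.

\emph{The tuning parameters.} From now on let $a=\alpha$ and drop this index. Put $\epsilon=q/n=T^{-\alpha}$ and $\rho=\epsilon^{r(\alpha)}=R^{-\alpha}$, and note that $1\le R\le T$. Define $s^2=R^2T^{2-\alpha}$ if $\alpha\le2$, and $s^2=R^{4-\alpha}$ if $\alpha>2$. By \eqref{eq:r} we have $R^{\alpha+1}\le T^{\alpha-1}$, with equality for $\alpha\le2$, while $R^{\alpha+4}=T^\alpha$ for $2\le\alpha\le4$. Therefore
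\begin{equation}\label{eq:tuning}
s^2\epsilon=\rho^2,\qquad RT\epsilon\le\rho .
\end{equation}
Since $\phi(y)\le\min(y^2,2R|y|,2RT)$, we also have $\phi(y)^2\le4s^2|y|^\alpha$ in both cases. Thus $F=1+\phi(Y)$ satisfies
\begin{equation}\label{eq:F}
F\le3RT,\qquad \E F^2\le10s^2 .
\end{equation}

\emph{The expectation.} Let $|b|\le\bar b$ and $L=|U|+|B_j|+\bar b$. By \eqref{eq:size}, (A3) and Jensen's inequality, $\E[L^\alpha\one_G]\le C$. The function $z\mapsto H_R(U+z(B_j-b))$ is convex, and equals $(U+z(B_j-b))^2$ on $[-1,1]$ if $L\le R$. By Lemma~\ref{lem:h},
\[
\E\big[h_j(\bW)H_R(Y-bW_j)\,\big|\,\bA,\bW_{-j}\big]
\ge\frac\gamma2\,\big((B_j-b)^2\wedge1\big)\,\one_G\,\one\{L\le R\}.
\]
Further, $0\le H_R(y)-\phi(y)=2R(|y|-T)_+\le2RT\epsilon\,|y|^\alpha$. Together with Markov's inequality and \eqref{eq:tuning}, this gives
\begin{equation}\label{eq:mean}
\E\big[h_j(\bW)\phi(Y-bW_j)\big]
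\ge\frac\gamma2\Big(\Prob(G)\rho_j-\Prob\big(G\cap\{L>R\}\big)\Big)-CRT\epsilon
\ge\frac{\gamma^2}{4}\rho_j-C\rho .
\end{equation}

\emph{The fluctuations.} The function $\sqrt\phi$ is $1$-Lipschitz. Setting $\phi'(\pm T)=0$, we therefore have $|\phi'|\le2\sqrt\phi$ and
\begin{equation}\label{eq:envelope}
\phi(Y-bW_j)+|\phi'(Y-bW_j)|\le CF,\qquad |b|\le\bar b .
\end{equation}
Let $N(b)$ be the difference between $n^{-1}\sum_ih_j(\bW_i)\phi(Y_i-bW_{i,j})$ and its expectation. This function is absolutely continuous, and its derivative is the centered mean of the variables $-h_j(\bW_i)W_{i,j}\phi'(Y_i-bW_{i,j})$. Minkowski's inequality, \eqref{eq:bernstein}, \eqref{eq:envelope}, \eqref{eq:F} and \eqref{eq:tuning} yield
\[
\Big\|\sup_{|b|\le\bar b}|N(b)|\Big\|_{L^q}
\le\|N(0)\|_{L^q}+\int_{-\bar b}^{\bar b}\|N'(b)\|_{L^q}\,db
\le C\big(s\sqrt\epsilon+RT\epsilon\big)\le C\rho .
\]
Applying \eqref{eq:bernstein} to $F_i^2=(1+\phi(Y_i))^2$ gives likewise
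\[
\Big\|\frac\epsilon n\sum_{i=1}^nF_i^2\Big\|_{L^q}
\le C\epsilon\big(s^2+RTs\sqrt\epsilon+R^2T^2\epsilon\big)\le C\rho^2 .
\]
A non-negative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. By \eqref{eq:mean} and \eqref{eq:envelope} we conclude that, with probability at least $1-2e^{-q}$,
\[
\frac1n\min_{|b|\le\bar b}M_{j,\alpha}(b)\ge\frac{\gamma^2}{4}\rho_j-C\rho .
\]
The right side is positive once $\rho_j$ exceeds a sufficiently large multiple of $\rho$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:lower}}

The main step is to construct a random slope which is almost invisible at all values of the regressor simultaneously. We write $\mathcal L(Z)$ for the law of $Z$ and $\chi^2$ for the chi-square divergence.

\begin{lemma}\label{lem:pair}
For each $\alpha>1$ there is a $c>0$ such that for every $\epsilon\in(0,1]$ there are a pair $(U,V)$ and a law $\nu$ with
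\[
\E\big(|U|+|V|\big)^\alpha\le1,\qquad
\inf_b\E\big[(V-b)^2\wedge1\big]\ge c\,\epsilon^{r(\alpha)},\qquad
\sup_{|w|\le1}\chi^2\big(\mathcal L(U+wV)\,\|\,\nu\big)\le\frac\epsilon2 .
\]
\end{lemma}

\begin{proof}
Below, $\kappa\in(0,1/2]$ is a sufficiently small constant depending only on $\alpha$. If $V$ takes each of the values $\pm\tau$ with probability at least $\eta/2$, where $0<\tau\le1$, then its truncated variance is at least $\eta\tau^2/2$.

\emph{The case $\alpha\ge2$.} Let $(\sigma,\tau)=(\epsilon^{-1/(\alpha+4)},1)$ if $\alpha\le4$, and $(\sigma,\tau)=(1,\epsilon^{1/4})$ if $\alpha>4$. Put $\eta=\kappa\sigma^{-\alpha}$. With probability $\eta$, let $U\sim\mathcal N(0,\sigma^2)$ and $V=\pm\tau$ with an independent symmetric sign. Otherwise let $U=V=0$. The moment is at most $\kappa\,\E(|Z|+1)^\alpha$ with $Z$ standard normal. The truncated variance is at least $\eta\tau^2/2=\kappa\epsilon^{r(\alpha)}/2$. For $\nu=\mathcal L(U)$, a Gaussian integral gives
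\[
\chi^2\big(\mathcal L(U+wV)\,\|\,\nu\big)=\eta\big(\cosh(w^2\tau^2/\sigma^2)-1\big)\le\eta\,\tau^4/\sigma^4=\kappa\epsilon .
\]

\emph{The case $1<\alpha<2$.} Here we cancel the effect of a two-point slope exactly, by perturbing a small multiple of the law in Example~\ref{ex:cauchy}, and then truncate. Let $T=\epsilon^{-1/\alpha}$, $R=T^{(\alpha-1)/(\alpha+1)}$, $\tau=1/R$ and $\eta=\kappa R^{-\alpha}=\kappa\epsilon^{r(\alpha)}$.

Fix a probability density $g$ in the Schwartz class whose Fourier transform $\widehat g$ vanishes outside $[-1,1]$. For instance, normalize $|\widehat\psi|^2$ for a non-zero smooth $\psi$ supported in $[-1/2,1/2]$. Fix also a real Schwartz function $k$ with $\widehat k=1$ on $[-1,1]$, and define
\[
d(v)=\tfrac12\big(k(v+\tau)+k(v-\tau)\big)-k(v).
\]
Then $\widehat d(t)=(\cos(\tau t)-1)\,\widehat k(t)$ and $|d(v)|\le\tau^2\sup_{|z-v|\le1}|k''(z)|$. The pair in Example~\ref{ex:cauchy} has the density
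\[
f_0(u,v)=\frac{2}{\pi^2\,(1+(u+v)^2)\,(1+(u-v)^2)} .
\]
As $g$ and $k''$ decay faster than any power, there is a constant $K$, independent of $\tau$, with $g(u)|d(v)|\le K\tau^2f_0(u,v)$. Consider the measures
\[
\Lambda_1=g(u)\,du\otimes\tfrac12(\delta_\tau+\delta_{-\tau}),\qquad
\Lambda_2=\big(K\tau^2f_0(u,v)-g(u)d(v)\big)\,du\,dv .
\]
The density of $\Lambda_2$ lies between $0$ and $2K\tau^2f_0$, and its mass is $K\tau^2$. For $|w|\le1$ we have $\widehat k(tw)=1$ whenever $\widehat g(t)\ne0$. So the Fourier transform of $\Lambda_1+\Lambda_2$ at $(t,tw)$ equals
\[
\widehat g(t)\cos(\tau tw)+K\tau^2e^{-|t|}-\widehat g(t)\big(\cos(\tau tw)-1\big)=\widehat g(t)+K\tau^2e^{-|t|},
\]
which does not depend on $w$. For small $\kappa$,
\[
Q_0=\eta\,(\Lambda_1+\Lambda_2)+\big(1-\eta(1+K\tau^2)\big)\delta_{(0,0)}
\]
is therefore a probability measure under which $R(u+wv)$ has the same law $\nu$ for all $|w|\le1$.

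Under $f_0$, the variable $|u|+|v|$ is distributed as $\max(|\xi|,|\xi'|)$, which exceeds $y$ with probability at most $2/y$. Hence
\begin{equation}\label{eq:L2}
\Lambda_2\big(|u|+|v|>y\big)\le4K\tau^2/y,\qquad y>0 .
\end{equation}
Remove from $Q_0$ the restriction of $\eta\Lambda_2$ to $\{|u|+|v|>T/R\}$. Since $R^{\alpha+1}=T^{\alpha-1}$, the removed mass is
\[
\theta\le4K\kappa\,R^{-\alpha-1}T^{-1}=4K\kappa\epsilon\le\epsilon/4
\]
for small $\kappa$. Let $Q$ be the normalized remainder, and let $(U/R,V/R)\sim Q$. As $Q\le Q_0/(1-\theta)$, the density of $\mathcal L(U+wV)$ with respect to $\nu$ is at most $1/(1-\theta)$. So the divergence is at most $\theta/(1-\theta)\le\epsilon/2$. The variable $V$ takes each of the values $\pm1$ with probability at least $\eta/2$, which gives the bound on the truncated variance. Finally, by \eqref{eq:L2},
\[
\E\big(|U|+|V|\big)^\alpha
\le2\eta R^\alpha\Big(\int(|u|+1)^\alpha g(u)\,du+\frac{4K\alpha}{\alpha-1}\,\tau^2(T/R)^{\alpha-1}\Big).
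\]
Here $\eta R^\alpha=\kappa$ and $\tau^2(T/R)^{\alpha-1}=1$, so the right side is at most one for small $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:pair} with $\epsilon=\log p/n$. For $1\le j\le p-1$, let $P_j$ be the law of the sample when $(B_0,B_j)=(U,V)$ and all other slopes vanish. Let $P_0$ be its law when $B_0=U$ and all slopes vanish. These $p$ models satisfy the constraints of the theorem, and their sets of random slopes $S_0=\emptyset$ and $S_j=\{j\}$ are distinct.

Let $P_*$ be the law of the sample when $Y\sim\nu$ is independent of $\bW$. By the lemma, with $w=0$ in the case $j=0$,
\[
1+\chi^2(P_j\,\|\,P_*)\le(1+\epsilon/2)^n\le\sqrt p,\qquad j=0,\dots,p-1 .
\]
The events $\{\widetilde S=S_j\}$ are disjoint. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_{j=0}^{p-1}P_j(\widetilde S=S_j)\le p^{1/4}\sum_{j=0}^{p-1}P_*(\widetilde S=S_j)^{1/2}\le p^{3/4}.
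\]
Hence one of the $p$ terms on the left is at most $p^{-1/4}$.
\end{proof}

\end{document}
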